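# Variance Reduction and Acceleration of Projected Stochastic Heavy Ball under Anisotropic Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

On quadratics with anisotropic gradient noise, stochastic heavy ball (SHB) with a decaying learning rate has an accelerated bias and a variance $\tilde O(d\sigma^2/(MT))$ that is free of the condition number $\kappa$. In least-squares regression this noise condition is guaranteed only on a bounded set, so we ask what happens when the iterates are projected onto a convex set. We find that the momentum then controls the variance. If the momentum never exceeds $\beta$, every learning rate schedule has worst-case excess risk $\Omega\big(\frac{d\sigma^2}{M}\min\{1-\beta,\kappa/T\}\big)$. In long runs, both projected SGD and the usual accelerated tuning therefore lose a full factor $\kappa$. Conversely, with $1-\beta=\tilde\Theta(1/T)$, the last iterate of projected SHB attains $\tilde O(d\sigma^2/(MT))$ on every closed convex set once $T\ge\tilde\Omega(\sqrt\kappa)$.

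## 1 Introduction

Consider minimizing a $d$-dimensional quadratic with Hessian $H$ and condition number $\kappa$, using $T$ minibatches of size $M$. Suppose the noise of one sample has covariance at most $\sigma^2H$. Pan, Liu, Wang and Zhang (2024) proved that SHB with step decay and $\beta=(1-1/\sqrt\kappa)^2$ reaches excess risk

$$
\big(f(w_0)-f(w_*)\big)\,e^{-\tilde\Omega(T/\sqrt\kappa)}+\tilde O\Big(\frac{d\sigma^2}{MT}\Big).\tag{1.1}
$$

SGD with step decay has the same second term (Ge et al., 2019). In this theory, momentum reduces the bias and the schedule reduces the variance.

Remark 1 of Pan et al. connects their noise condition to least-squares regression through a compact constraint $w\in\Lambda$. Their algorithm does not enforce this constraint. Enforcing it couples the eigendirections of $H$, so the reduction to $2\times2$ matrices behind (1.1) is lost. This leads to our question: *does the rate (1.1) survive a projection, and for which momenta?*

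It survives, but only when the momentum is much closer to one. Noise in a steep direction throws the iterate against the boundary of $\Lambda$. Each projection can then push it along a flat direction, where the gradient is slow to undo the damage. No learning rate schedule prevents this. A long momentum average does, because most of the noise cancels in the buffer before it reaches the boundary.

### 1.1 Our Contributions

1. We prove the lower bound $\Omega\big(\frac{d\sigma^2}{M}\min\{1-\beta,\kappa/T\}\big)$ for all nonnegative schedules with momentum at most $\beta$. For the usual learning rates it also holds for every average of the iterates.
2. We prove that the last iterate of projected SHB is accelerated on every closed convex set, with variance $O\big((1-\beta)\ln^2\kappa\cdot d\sigma^2/M\big)$. The proof uses a new equipartition inequality for projected momentum.
3. As a consequence, momentum improves the worst-case risk of projected SGD by a factor $\Omega(\kappa/\ln^3\kappa)$. The gain holds at every batch size and persists as $T\to\infty$.

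## 2 Related Work

**Anisotropic noise without constraints:** A $\kappa$-free variance is known for averaging (Bach and Moulines, 2013) and for step decay (Ge et al., 2019). It is compatible with acceleration (Dieuleveut et al., 2017; Jain et al., 2018; Pan et al., 2024). These analyses rely on a linear recursion. In the unconstrained setting, momentum has been found not to reduce variance (Yuan et al., 2016; Wang et al., 2023).

**SGD + constraints:** Ghadimi and Lan (2013) obtain acceleration on general convex sets. Their variance term is $\sigma^2\operatorname{tr}(H)/(\mu MT)$ in our setting, which can be of order $\kappa d\sigma^2/(MT)$. The closest result is that of Flammarion and Bach (2017). For the averaged iterate of dual averaging, they bound the squared $H$-distance to the solution by a $\kappa$-free variance plus a non-accelerated bias. With an active constraint, their bound on the objective gap is $O(1/\sqrt T)$. They also observe that averaged projected SGD with a constant step can fail to converge. We borrow two devices from this line of work: measuring noise in the $H^{-1}$ norm, and reading an average of gradients as a gradient at an average. Davis et al. (2024) prove that averaged projected SGD is asymptotically optimal at nondegenerate solutions. Our hard instance has its solution at a degenerate corner.

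**SGD + HB + constraints:** Mai and Johansson (2020) analyze weakly convex problems. Gao et al. (2024) show that momentum removes a noise floor in the stationarity measure of nonconvex proximal SGD, which is the closest precedent for variance reduction by momentum. Their learning rate is of order $(1-\beta)^2/L$ in our normalization. Our schedule ends at that value and starts $\kappa$ times higher.

**HB + nonlinearity:** With constant parameters, heavy ball does not accelerate on general smooth strongly convex functions (Lessard et al., 2016; Goujaud et al., 2023). Acceleration under a nonlinear projection is therefore not automatic. Our proof compares each iterate with both past and future iterates, in the manner of the noncausal multipliers of O'Shea (1967) and Zames and Falb (1968).

## 3 Main Theory

### 3.1 Problem Setup

Let $f(w)=\frac12w^\top Hw-b^\top w$, where $H\succ0$ has extreme eigenvalues $\mu$ and $L$, and let $\kappa=L/\mu$. Let $\Lambda\subseteq\mathbb R^d$ be nonempty, closed and convex, with Euclidean projection $\Pi_\Lambda$. The minimizers of $f$ over $\mathbb R^d$ and over $\Lambda$ are $w_*$ and $w_\Lambda$. We write $\|w\|_A^2=w^\top Aw$ and

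$$\Delta=\mathbb E[f(w_0)-f(w_*)]<\infty .$$

The minibatch gradient at $w_t$ is $g_t=\nabla f(w_t)-n_t$. Let $\mathcal F_t$ be generated by $w_0,n_0,\dots,n_{t-1}$.

**Assumption 1** (Fresh samples). $\mathbb E[n_t\mid\mathcal F_t]=0$.

**Assumption 2** (Anisotropic noise). $\mathbb E[n_tn_t^\top]\preceq\sigma^2H/M$.

Assumption 1 replaces the pairwise independence used by Pan et al. and allows the noise to depend on the iterate.

**Remark 1.** Consider least squares with $y=\langle w_*,x\rangle+\epsilon$, $\mathbb E[\epsilon^2xx^\top]\preceq\tilde\sigma^2H$ and $\mathbb E[\|x\|^2xx^\top]\preceq\varrho^2H$. A sample gradient is $xx^\top(w-w_*)-\epsilon x$. Both assumptions then hold on a compact $\Lambda$, with $\sigma^2=2\tilde\sigma^2+2\varrho^2\max_{w\in\Lambda}\|w-w_*\|^2$.

> **Algorithm 1** (Projected SHB). Take deterministic learning rates $\eta_t\ge0$ and momenta $\beta_t\ge0$. Start from $w_0\in\Lambda$ and $v_0=0$. For $t=0,\dots,T-1$, set
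> $$v_{t+1}=\beta_tv_t+\eta_tg_t,\qquad w_{t+1}=\Pi_\Lambda(w_t-v_{t+1}).$$
> Return $w_T$.

The projection leaves the buffer $v_t$ unchanged. Throughout, $c$, $C$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute.

### 3.2 Suboptimality of Moderate Momentum

**Theorem 1.** *Let $d$ be even. There are a quadratic $f$ and a closed convex cone $\Lambda\ni w_*$, depending only on $d,\mu,L$, with the following properties. Consider any schedule with $\eta_t\ge0$ and $0\le\beta_t\le\beta<1$.*

*(a) There are an initialization with $\Delta\le d\sigma^2/M$ and independent Gaussian noises satisfying Assumptions 1 and 2 such that*

$$
\mathbb E[f(w_T)-f(w_*)]\ \ge\ c\,\frac{d\sigma^2}{M}\min\Big\{1-\beta,\ \frac\kappa T\Big\}.\tag{3.1}
$$

*(b) If $\eta_t\mu\le\min\{(1-\sqrt\beta)^2,(1-\beta)/8\}$ for all $t$, then one initialization and one i.i.d. noise sequence work for all such schedules. Moreover, (3.1) then holds for every convex combination of $w_0,\dots,w_T$ with deterministic weights.*

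Appendix A gives the proof and shows that the cone can be truncated to a compact set.

For $\kappa\ge64$, part (b) covers SGD with $\eta_t\le2/L$ and also the tuning of Pan et al. After projection, that tuning misses the rate $d\sigma^2/(MT)$ by a factor of order at least $\min\{T/\sqrt\kappa,\kappa\}$.

### 3.3 Acceleration and Variance Reduction with Large Momentum

By Theorem 1, a $\kappa$-free variance requires $1-\beta=\tilde O(1/T)$. The next theorem shows that such momenta work. The learning rate is held for $T_1$ steps and then decays geometrically, by a total factor $\kappa$, over $T_2$ steps.

**Theorem 2.** *There are absolute constants $c_0,C>0$ for which the following holds. Let $\kappa\ge4$ and $T=T_1+T_2$ with integers $T_1\ge0$ and $T_2\geq 1$. Choose*

1. *a momentum $\beta=1-\theta\in(0,1)$ with $\sqrt\kappa\,\theta\ln(e/\theta)\le c_0$;*
2. *a decay length with $4\theta^{-1}\ln\kappa\le T_2\le\theta^{-3/2}$;*
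3. *the schedule $\eta_t=\dfrac{\theta^2}{\mu}\,\kappa^{-(t-T_1)_+/T_2}$ and $\beta_t=\beta\,\eta_t/\eta_{t-1}$.*

*Under Assumptions 1 and 2, for every nonempty closed convex $\Lambda$, Algorithm 1 satisfies*

$$
\mathbb E[f(w_T)-f(w_\Lambda)]\le C\Delta\exp\Big(-\frac\theta{16}\Big(T_1+\frac{T_2}{\log_2\kappa}\Big)\Big)+C(\theta T_2)^2\,\frac{\theta\, d\sigma^2}{M}.
$$

This choice of $\beta_t$ is the common implementation $m_t=\beta m_{t-1}+g_t$, $w_{t+1}=\Pi_\Lambda(w_t-\eta_tm_t)$.

**Corollary 3.** *Let $\kappa\ge4$, $T\ge2$ and $A\ge1$.*

*(i) If $T\ge CA\sqrt\kappa\ln^2T$, then $\theta=32A\ln T/T$ and $T_2=\lceil4\theta^{-1}\ln\kappa\rceil$ give*

$$\mathbb E[f(w_T)-f(w_\Lambda)]\lesssim \Delta T^{-A}+A\ln T\,\ln^2\kappa\cdot\frac{d\sigma^2}{MT}.$$

*(ii) For fixed $A$ and $T\ge\tilde\Omega(\sqrt\kappa)$, a constant $\beta_t$ and a geometric $\eta_t$ give $O(\Delta T^{-A})+\tilde O(d\sigma^2/(MT))$.*

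*(iii) If $w_*\in\Lambda$ and $T\ge C\sqrt\kappa\ln^2\kappa$, a schedule with restarts gives*

$$\mathbb E[f(w_T)-f(w_*)]\lesssim\Delta\exp\Big(-\frac{cT}{\sqrt\kappa\ln\kappa}\Big)+\ln^3\kappa\cdot\frac{d\sigma^2}{MT}.$$

The method in (ii) is the multistage algorithm of Pan et al., with stages of length one and a projection added.

To compare the upper and lower bounds, consider instances with $\Delta\le d\sigma^2/M$.

* **The dependence on the momentum is tight.** Let $\theta$ satisfy condition 1 and let $C\theta^{-1}\ln(1/\theta)\le T\le\kappa/\theta$. Among schedules with $\beta_t\le1-\theta$, the best worst-case risk lies between $c\theta d\sigma^2/M$ and $C\ln^2\kappa\cdot\theta d\sigma^2/M$.
* **Momentum gains almost a factor $\kappa$.** Let $T\ge C\kappa$ and $w_*\in\Lambda$. Every projected SGD schedule has worst-case risk $\Omega(\kappa d\sigma^2/(MT))$, while (iii) gives $O(\ln^3\kappa\cdot d\sigma^2/(MT))$.

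The proof of Theorem 2, in Appendix B, has two main steps. The first reads the buffer as a noisy gradient at a moving average $x_t\in\Lambda$ of the iterates. This gives an energy inequality like those for accelerated methods (Lan, 2012), in which the noise enters only through its $H^{-1}$ norm. Since heavy ball has no look-ahead step, the inequality contains a defect $Q$. A direct estimate absorbs $Q$ only when $\theta\lesssim1/\kappa$, which gives no acceleration.

The second step controls $Q$ up to $\theta\approx1/\sqrt\kappa$. The defect is the total mass of a signed spectral measure. At high frequencies this measure has the favorable sign, because $\eta_tL$ is small. Comparing each iterate with its $O(\ln(1/\theta))$ neighbors in time shows that the low frequencies carry at most $Q/2$, up to small errors. Hence $Q$ is no larger than a multiple of those errors.

## 4 Conclusion

Under a projection, the momentum of SHB determines its worst-case variance. Moderate momentum costs up to a factor $\kappa$ for every schedule. Momentum within $\tilde O(1/T)$ of one restores the statistical rate up to logarithms and keeps acceleration. We have not determined the exact logarithmic factors. Theorem 2 also does not cover the variant that recomputes the velocity from the projected iterates.

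## A Proof for Section 3.2: Suboptimality of Moderate Momentum

The instance is a product of $d/2$ independent copies of

$$f(x,y)=\tfrac12(Lx^2+\mu y^2),\qquad\Lambda=\{(x,y):y\ge\sqrt\kappa\,|x|\}.$$

We work with one copy. Noise acts only on $x$. At each time it is either *off*, meaning $n_t=0$, or *on*, meaning an independent $n_t\sim N(0,L\sigma^2/M)$. Put $\bar y=\sigma/\sqrt{\mu M}$ and $m=\min\{1-\beta,\kappa/T\}$. By Jensen's inequality, it suffices to prove $\mathbb Ey_T\gtrsim\bar y\sqrt m$.

Write $w_{t+1}=w_t-v_{t+1}+(\alpha_t,\rho_t)$. The correction $(\alpha_t,\rho_t)$ has a nonnegative inner product with every point of the cone. The points $(\pm1,\sqrt\kappa)$ give

$$|\alpha_t|\le\sqrt\kappa\,\rho_t.\tag{A.1}$$

Let $K_{rt}=\eta_t\beta_{t+1}\cdots\beta_r$ be the coefficient of $g_t$ in $v_{r+1}$, and let $a_t=\sum_{r=t}^{T-1}K_{rt}$. All sums over time in this appendix stop at $T-1$. For a deterministic $t_0<T$, set $Y=y_{t_0}+\sum_{t\ge t_0}\rho_t$. Since $y_t\ge0$, the second coordinate $v_t^y$ of the buffer is nonnegative. Hence

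$$\sqrt\kappa\,|x_t|\le y_t\le Y\quad(t_0\le t\le T),\qquad y_T\ge Y-\mu\sum_{t\ge t_0}a_ty_t-\frac{\beta}{1-\beta}v^y_{t_0}.\tag{A.2}$$

**Lemma 1** (The boundary converts noise into drift). *Suppose that the noise is on from time $t_0$, that $\mu\sum_{t\ge t_0}a_t\ge1/8$, and that $\mu\sum_{t\ge t_0}a_ty_t\le Y/2$ almost surely. Then $\mathbb EY\gtrsim\bar y\sqrt m$.*

*Proof.* Let $B=\lceil\max\{2/(1-\beta),T/\kappa\}\rceil\asymp1/m$. Cut $\{t_0,\dots,T-1\}$ into blocks along a grid of spacing $B$. There are at most $\kappa+2\le3\kappa$ blocks.

Since $K_{r+k,t}\le\beta^kK_{rt}$, we have $\sum_{r\ge t}(r-t)K_{rt}\le a_t\beta/(1-\beta)$. A uniformly random offset of the grid separates $t$ from $r$ with probability at most $(r-t)/B$. So some offset satisfies

$$\sum_I\ \sum_{t,r\in I,\ t\le r}K_{rt}\ \ge\ \frac12\sum_{t\ge t_0}a_t\ \ge\ \frac1{16\mu}.\tag{A.3}$$

For a block $I=\{i,\dots,j-1\}$,

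$$x_j-x_i=\sum_{r\in I}\alpha_r-L\sum_{r\in I}\sum_{t=t_0}^rK_{rt}x_t+N_I,$$

where $N_I$ is $\sum_{r\in I}\sum_{t=t_0}^rK_{rt}n_t$ plus a deterministic multiple of $v^x_{t_0}$. By (A.1), (A.2) and the hypothesis,

$$\sum_I|N_I|\le3\kappa\cdot\frac{2Y}{\sqrt\kappa}+\sqrt\kappa\,Y+\frac L{\sqrt\kappa}\cdot\frac Y{2\mu}\le8\sqrt\kappa\,Y.$$

The part of $N_I$ coming from $(n_t)_{t\in I}$ is a centered Gaussian independent of the rest. Adding an independent variable cannot decrease its absolute mean. Cauchy–Schwarz within each block and (A.3) therefore give

$$\sum_I\mathbb E|N_I|\ge\sqrt{\frac{2L\sigma^2}{\pi MB}}\cdot\frac1{16\mu}.$$

The last two displays yield $\mathbb EY\gtrsim\sigma/\sqrt{\mu MB}$. ∎

**Proof of Theorem 1.** First suppose $\mu\sum_{t\ge0}a_t\le1/2$. Start at $(0,\bar y)$ with the noise always on. Then (A.2) with $t_0=0$ gives $y_T\ge Y/2\ge\bar y/2$. From now on, suppose $\mu\sum_{t\ge0}a_t>1/2$.

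(a) Let $t_0$ be the last index with $\mu\sum_{t\ge t_0}a_t>1/2$. Start at the origin and switch the noise on at $t_0$. Then $w_{t_0}=v_{t_0}=0$, so $\mu\sum_{t\ge t_0}a_ty_t\le Y/2$. Thus $y_T\ge Y/2$, and Lemma 1 applies.

(b) Start at $(0,\bar y)$ with the noise always on. We claim that $\sqrt\beta\,v_t^y\le(1-\sqrt\beta)y_t$ for all $t$. This holds at $t=0$. If it holds at $t$, then

$$v^y_{t+1}\le\beta v_t^y+(1-\sqrt\beta)^2y_t\le(1-\sqrt\beta)y_t.$$

Hence $y_{t+1}\ge\sqrt\beta\,y_t$, and the claim holds at $t+1$. It follows that $\frac\beta{1-\beta}v^y_t\le y_t/2$.

Since $\mu a_t\le1/8$, some $t_0$ has $\mu\sum_{t\ge t_0}a_t\in[1/8,1/4]$. Then (A.2) gives $y_T\ge Y/4$, and Lemma 1 applies. The instance is the same for every horizon, so $\mathbb Ey_t\gtrsim\bar y\sqrt m$ for all $t\le T$. This bound passes to convex combinations. ∎

Intersecting $\Lambda$ with a ball leaves the run unchanged whenever the original iterates all lie in that ball. By monotone convergence, (3.1) holds with $c/2$ for every sufficiently large ball.

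## B Proof for Section 3.3: Acceleration and Variance Reduction with Large Momentum

We use three quantities: a weighted dissipation $\mathcal D$, a defect $Q$, and a budget $\mathcal Z$ for the initialization and the noise. Appendix B.2 bounds $\mathcal D$ by $Q$ and $\mathcal Z$. Appendix B.3 bounds $Q$. Appendix B.4 passes from $\mathcal D$ to the last iterate.

### B.1 The Buffer as a Gradient: $v_t\Rightarrow(x_t,\zeta_t)$

Translate so that $w_\Lambda=0$, and write

$$F(w)=f(w)-f(0)=\ell(w)+\tfrac12\|w\|_H^2,\qquad \ell(w)=\langle\nabla f(0),w\rangle .$$

Optimality gives $\ell\ge0$ on $\Lambda$. Put $s^2=d\sigma^2/M$, so that $\mathbb E\|n_t\|^2_{H^{-1}}\le s^2$ and $\mathbb E\|n_t\|^2\le Ls^2$. For the analysis, continue the run for all $t\ge T$ with the same formulas and $n_t=0$. Set $w_t=w_0$ for $t<0$.

Let $h_t=\theta^2/\eta_t$ and $a_t=\mu/(2h_t)$. Then $h_0=\mu$, $h_T=L$ and $1\le h_t/h_{t-1}\le e^{\theta/4}$. Starting from $x_{-1}=w_0$ and $\zeta_{-1}=\nabla f(w_0)$, define

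$$x_t=\beta x_{t-1}+\theta w_t\in\Lambda,\qquad\zeta_t=\beta\zeta_{t-1}+\theta n_t,\qquad p_t=\theta v_{t+1}/\eta_t .$$

We have $p_{-1}=0$ and $p_t=\beta p_{t-1}+\theta g_t$. Since $\nabla f$ is affine, $p_t=\nabla f(x_t)-\zeta_t$.

Let $u_t=w_{t+1}-w_t$ and $e_t=w_t-x_{t-1}$, with $e_t=0$ for $t\le0$. For $t\ge0$,

$$x_t-x_{t-1}=\theta e_t,\quad w_t=x_t+\beta e_t,\quad u_t=e_{t+1}-\beta e_t,\quad p_t-p_{t-1}=\theta(He_t+\zeta_{t-1}-n_t).\tag{B.1}$$

The third identity also holds for $t<0$. The optimality condition of the projection reads

$$\langle h_tu_t+\theta p_t,\ w-w_{t+1}\rangle\ge0\qquad\text{for all }w\in\Lambda.\tag{B.2}$$

By orthogonality of martingale differences, $\mathbb E\|\zeta_{t-1}\|^2_{H^{-1}}$ and $\mathbb E\|\zeta_t\|^2_{H^{-1}}$ are both at most

$$z_t^2:=2\Delta\beta^{2t}+\theta s^2 .$$

**Weights.** Let $t_1=\lfloor T_1+T_2/\log_2\kappa\rfloor$ and $t_2=T-\lceil1/\theta\rceil$. Then $t_1<t_2$, and $a_t\ge1/4$ for $t\le t_1$. Set $\chi_{-1}=1$ and

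$$\chi_t=\frac{\chi_{t-1}}{1+r_t},\qquad r_t=\begin{cases}-\theta/16,&0\le t\le t_1,\\ 1/T_2,&t_1<t<t_2,\\ \theta,&t\ge t_2,\end{cases}\qquad\lambda_t=a_t\theta+|r_t|.$$

Unmarked sums run over $t\ge0$. Since $\chi_t\asymp\chi_{t_1}$ for $t_1\le t\le T$, these definitions give

$$\frac1{T_2}\le\lambda_t\le2\theta,\qquad\sum\chi_t\lesssim T_2\chi_T,\qquad\chi_T\gtrsim\exp\Big(\frac\theta{16}\Big(T_1+\frac{T_2}{\log_2\kappa}\Big)\Big).\tag{B.3}$$

With $F_t=\mathbb EF(x_t)$ and $E_t=\mathbb E\|e_t\|^2$, define

$$\mathcal D=\sum\chi_t(\lambda_tF_t+\theta h_tE_t),\qquad\mathcal Z=\Delta+\theta^3T_2^2s^2\chi_T,$$

$$Q=\sum\chi_tq_t,\qquad q_t=\theta^2\,\mathbb E\|e_{t+1}\|_H^2-h_t\,\mathbb E\|u_t\|^2 .$$

All series below converge absolutely. Indeed, $\|u_t\|\le\eta_t\|p_t\|/\theta$ and $\sum\eta_t<\infty$, so Grönwall's inequality bounds $w_t$ in $L^2$ uniformly in $t$. Also, $\chi_th_t$ eventually decays geometrically.

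We record two estimates. First,

$$\theta\sum\chi_tz_t^2\le2\theta^2\sum\frac{\chi_tz_t^2}{\lambda_t}\lesssim\mathcal Z.\tag{B.4}$$

For the part $\theta s^2$ of $z_t^2$, this follows from (B.3). For the part $2\Delta\beta^{2t}$, use $\lambda_t\ge a_t\theta\ge\frac\theta2e^{-\theta t/4}$ and $\chi_t\lesssim e^{\theta t/8}$.

Second, for every $t'\ge0$,

$$\sum_{t\ge t'}\chi_t\,\mathbb E\ell(w_t)\le2\sum_{t\ge t'}\chi_tF_t.\tag{B.5}$$

This holds because $F(x_i)\ge\theta\sum_{t=t'}^i\beta^{i-t}\ell(w_t)$ and $\theta\sum_{i\ge t}\beta^{i-t}\chi_i\ge\chi_t/2$.

**Small parameters.** Let $\varepsilon=\sqrt\kappa\,\theta$, so that $\eta_0L=\varepsilon^2$. Let $R\lesssim\ln(1/\theta)$ be the integer from Lemma 5 in Appendix C. By decreasing $c_0$, we can make $R\varepsilon$ and $R^4\theta$ smaller than any prescribed constant. The implied constants below do not depend on $c_0$. We also have

$$R^3\varepsilon^2\lesssim\ln\kappa\le\theta T_2.\tag{B.6}$$

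If $\theta\ge1/\kappa$, this follows from $R\lesssim\ln\kappa$ and $R\varepsilon\le1$. Otherwise $R^3\varepsilon^2\le R^3\theta\le1$.

### B.2 Energy Inequality: $\mathcal D\Rightarrow Q$

**Lemma 2.** $\mathcal D\lesssim\max\{Q,0\}+\mathcal Z$.

*Proof.* Apply (B.2) with $w=(1-a_t)x_t\in\Lambda$. Note that

$$w_{t+1}-w=(1-a_t)e_{t+1}+a_tw_{t+1}=e_{t+1}+a_tx_t .$$

Let $k_t=h_t-\mu/2\ge h_t/2$. The first expression gives

$$h_t\langle u_t,w_{t+1}-w\rangle=\frac{k_t}2\big(\|e_{t+1}\|^2-\beta^2\|e_t\|^2\big)+\frac\mu4\big(\|w_{t+1}\|^2-\|w_t\|^2\big)+\frac{h_t}2\|u_t\|^2 .$$

For the term with $p_t$, use the second expression and put $\gamma_t=\mathbb E\langle\zeta_t,x_t\rangle$. Since $x_{t+1}$ is $\mathcal F_{t+1}$-measurable, $\mathbb E\langle\zeta_t,x_{t+1}\rangle=\gamma_{t+1}/\beta$. The quadratic expansion of $F$ and its convexity give

$$\theta\,\mathbb E\langle p_t,e_{t+1}\rangle=F_{t+1}-F_t-\frac{\theta^2}2\mathbb E\|e_{t+1}\|_H^2-\frac{\gamma_{t+1}}\beta+\gamma_t,\qquad\mathbb E\langle p_t,x_t\rangle\ge F_t-\gamma_t .$$

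With $W_t=\mathbb E\|w_t\|^2$, we obtain

$$\frac{k_t}2(E_{t+1}-\beta^2E_t)+\frac\mu4(W_{t+1}-W_t)+F_{t+1}-(1-a_t\theta)F_t\le\frac{q_t}2+\frac{\gamma_{t+1}}\beta-(1-a_t\theta)\gamma_t .$$

Multiply by $\chi_t$ and sum over $t$. Since $k_{t-1}\ge(1-\theta/2)k_t$, we have $(1+r_t)k_{t-1}-\beta^2k_t\ge\theta k_t$. The initial terms satisfy $E_0=0$, $F_0+\mu W_0/4\le2\Delta$ and $\gamma_0=\beta\,\mathbb E\langle\nabla f(w_0),w_0\rangle\ge0$. Therefore

$$\sum\chi_t\Big[(r_t+a_t\theta)F_t+\frac{\mu r_t}4W_t+\frac{\theta h_t}4E_t\Big]\le2\Delta+\frac Q2+C\theta\sum\chi_t|\gamma_t| .$$

The bracket is at least $\frac18(\lambda_tF_t+\theta h_tE_t)$. For $t>t_1$ this is immediate. For $t\le t_1$ it follows from $a_t\in[\frac14,\frac12]$ and $\mu W_t/4\le F_t+h_tE_t/2$.

Finally, $|\gamma_t|\le z_t\sqrt{2F_t}$. By Cauchy–Schwarz and (B.4), the last term is $O(\sqrt{\mathcal D\mathcal Z})$. Young's inequality completes the proof. ∎

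### B.3 Equipartition: $Q\Rightarrow\mathcal Z$

**Lemma 3** (Noise and nearby iterates). *For $t\ge0$ and $|j|\le R$, we have $|\mathbb E\langle n_t,e_{t+j}\rangle|\le4R^2\varepsilon^2s^2$.*

*Proof.* For $j\le0$ the expectation vanishes. For $j\ge1$, let primes denote the run with $n_t,n_{t+1},\dots$ replaced by zero. This run is $\mathcal F_t$-measurable.

Put $\delta=\max_{0\le i\le R}\|w_{t+i}-w'_{t+i}\|_{L^2}$. During these steps the two buffers differ by at most $R\eta_0(L\delta+\sqrt Ls)$ in $L^2$. Projection is nonexpansive, so $\delta\le R^2\eta_0(L\delta+\sqrt Ls)$. Since $R^2\varepsilon^2\le1/2$, this gives $\delta\le2R^2\eta_0\sqrt Ls$. Now use $\mathbb E\langle n_t,e'_{t+j}\rangle=0$ and $\|e_{t+j}-e'_{t+j}\|_{L^2}\le2\delta$. ∎

**Lemma 4** (Equipartition). $Q\le CR(\varepsilon+\sqrt\theta)\,\mathcal D+C\mathcal Z$.

*Proof.* We may assume $Q>0$. Define three sequences, extended by zero to $t<0$:

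$$U_t=\sqrt{\chi_th_t}\,u_t,\qquad y_t=\theta\sqrt{\chi_{t-1}}\,e_t,\qquad V_t=H^{1/2}y_t .$$

For sequences, write $\|U\|^2=\sum_{t\in\mathbb Z}\mathbb E\|U_t\|^2$. Then $Q=\|V\|^2-\|U\|^2$. Since $L\le\kappa h_t$,

$$\theta\|U\|^2\le\theta\|V\|^2\le\theta L\|y\|^2\lesssim\varepsilon^2\mathcal D.\tag{B.7}$$

Define

$$G(j)=\sum\chi_t\,\mathbb E\langle h_tu_t+\theta p_t,u_{t+j}\rangle,\qquad\Gamma(j)=\sum_{t\in\mathbb Z}\mathbb E\big[\langle U_t,U_{t+j}\rangle-\langle V_t,V_{t+j}\rangle\big].$$

The function $\Gamma$ is even, and $\Gamma(0)=-Q$.

**Step 1: $G$ is close to $\Gamma$.** We show that for $|j|\le R$,

$$|G(j)-\Gamma(j)|\lesssim\mathcal E:=(\varepsilon+\sqrt\theta)\mathcal D+\mathcal Z/R.\tag{B.8}$$

Over $R$ steps, $\chi_t$ and $h_t$ change by factors $1+O(R\theta)$. So the part of $G(j)$ containing $h_tu_t$ equals $\sum\mathbb E\langle U_t,U_{t+j}\rangle+O(R\theta\|U\|^2)$. By (B.7), this error is $O(\varepsilon\mathcal D)$.

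For the other part, summation by parts with (B.1) and $p_{-1}=0$ gives

$$\theta\sum\chi_t\langle p_t,u_{t+j}\rangle=-\theta^2\sum\chi_{t-1}\langle He_t+\zeta_{t-1}-n_t,\,e_{t+j}\rangle+\theta\sum(r_t+\theta)\chi_t\langle\nabla f(0)+Hx_t-\zeta_t,\,e_{t+j}\rangle .$$

We take expectations and treat the terms in four groups.

* The term with $He_t$ equals $-\sum\mathbb E\langle V_t,V_{t+j}\rangle+O(R\theta\|V\|^2)$. The error is again $O(\varepsilon\mathcal D)$.
* The term with $n_t$ is $O(\theta^2R^2\varepsilon^2s^2T_2\chi_T)$ by Lemma 3 and (B.3). By (B.6), this is $O(\mathcal Z/R)$.
* For the terms with $\zeta_{t-1}$, $\zeta_t$ and $Hx_t$, use $L=2\kappa a_th_t$. Up to a constant, they are bounded by
$$\theta^2\sum\chi_t\big(z_t+\sqrt{F_t}\big)\sqrt{LE_{t+j}}=\sqrt2\,\varepsilon\sum\chi_t\sqrt{a_t\theta}\,\big(z_t+\sqrt{F_t}\big)\sqrt{\theta h_tE_{t+j}} .$$
By (B.4) and $a_t\theta\le\lambda_t$, this is $O(\varepsilon\mathcal D+\varepsilon\mathcal Z)$. Recall that $\varepsilon\le1/R$.
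* For the term with $\nabla f(0)$, use $\beta|\ell(e_t)|\le\ell(w_t)+\ell(x_t)$ and (B.5). The term is $O(\theta^2\sum\chi_tF_t)$, and $\theta^2\sum\chi_tF_t\le\theta^2T_2\mathcal D\le\sqrt\theta\,\mathcal D$.

This proves (B.8).

**Step 2: Low frequencies.** Inequality (B.2) holds on every sample path, so we may apply it with $w=w_{t+1+k}$ and with $w=w_{t-k}$. This gives

$$\sum_{j=1}^kG(j)\ge0,\qquad\sum_{j=0}^kG(-j)\le0 .$$

By (B.8) and the evenness of $\Gamma$, for $0\le k\le R$,

$$-CR\mathcal E\le\sum_{j=1}^k\Gamma(j)\le Q+CR\mathcal E .$$

Thus $S_k=\sum_{|j|\le k}\Gamma(j)$ satisfies $|S_k|\le Q+2CR\mathcal E$. With the coefficients $\phi_k$ of Lemma 5,

$$\Big|\sum_{|j|\le R}\phi_{|j|}\Gamma(j)\Big|=\Big|\sum_{k=0}^R(\phi_k-\phi_{k+1})S_k\Big|\le\frac Q2+CR\mathcal E.\tag{B.9}$$

**Step 3: High frequencies.** The trigonometric polynomial $P$ of Lemma 5 is even and nonnegative. By the Fejér–Riesz theorem, $P(\omega)=|\sum_{j=0}^R\Phi_je^{ij\omega}|^2$ with real $\Phi_j$. Since $P\le1$, we have $|\Phi_j|\le1$. Write $(\Phi y)_t=\sum_j\Phi_jy_{t-j}$. Expanding the squares gives

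$$\|\Phi U\|^2-\|\Phi V\|^2=-Q-\sum_{|j|\le R}\phi_{|j|}\Gamma(j).\tag{B.10}$$

By (B.1), the difference sequence $\dot y_t=y_{t+1}-y_t$ equals $\sqrt{\eta_t}\,U_t+O(\theta)\,y_t$. For $0\le j\le R$ we have $|\sqrt{\eta_{t-j}}-\sqrt{\eta_t}|\le R\theta\sqrt{\eta_0}$. Hence

$$\|\Phi\dot y\|\le\sqrt{\eta_0}\,\big(\|\Phi U\|+CR^2\theta\|U\|\big)+C\theta\|y\| .$$

Parseval's identity and (C.1) now give

$$\|\Phi V\|^2\le L\|\Phi y\|^2\le\theta L\|y\|^2+CL\|\Phi\dot y\|^2\le C\varepsilon^2\|\Phi U\|^2+C\varepsilon^2R^4\theta^2\|U\|^2+C\theta L\|y\|^2 .$$

Since $C\varepsilon^2\le1$ and $R^4\theta\le1$, (B.7) yields $\|\Phi V\|^2-\|\Phi U\|^2\le C\varepsilon^2\mathcal D$. Combining this with (B.9) and (B.10), we get $Q\le Q/2+CR\mathcal E$. The lemma follows. ∎

### B.4 Proof of Theorem 2

For small $c_0$, Lemmas 2 and 4 give $\mathcal D\le\mathcal D/2+C\mathcal Z$. Since $\mathcal D$ is finite, $\mathcal D\lesssim\mathcal Z$.

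For $t_2\le t<T$ we have $h_t\ge L/2$, and a standard descent estimate applies, as in Gao et al. (2024). Taking $w=w_t$ in (B.2) gives $\langle p_t,u_t\rangle\le-\frac L{2\theta}\|u_t\|^2$. Also, $\nabla f(w_t)=p_t+\zeta_t+\beta He_t$. By smoothness,

$$F(w_{t+1})-F(w_t)\le\langle\zeta_t+\beta He_t,u_t\rangle-\frac L{4\theta}\|u_t\|^2\le2\theta\big(\|\zeta_t\|_{H^{-1}}^2+L\|e_t\|^2\big).$$

Moreover, $F(w_t)\le\ell(w_t)+2F(x_t)+L\|e_t\|^2$. Sum the descent estimate from each starting time in $\{t_2,\dots,T-1\}$ up to $T-1$, and average over the starting times. This gives

$$\mathbb EF(w_T)\lesssim\theta\sum_{t=t_2}^{T-1}\big(\mathbb E\ell(w_t)+F_t+h_tE_t+z_t^2\big).$$

On this window $\chi_T\le\chi_t$, and $\lambda_t\ge\theta$ for all $t\ge t_2$. By (B.4) and (B.5),

$$\chi_T\,\mathbb EF(w_T)\lesssim\mathcal D+\mathcal Z\lesssim\Delta+\theta^3T_2^2s^2\chi_T .$$

Dividing by $\chi_T$ and using (B.3) proves the theorem. ∎

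### B.5 Proof of Corollary 3

Condition 1 implies $\kappa\le\theta^{-2}$. For small $c_0$, the shortest decay length $T_2=\lceil4\theta^{-1}\ln\kappa\rceil$ therefore satisfies condition 2.

(i) The lower bound on $T$ gives condition 1 and $T_2\le T/2$. Hence $e^{-\theta T_1/16}\le T^{-A}$.

(ii) Take $T_1=0$ and $\theta=16A\log_2\kappa\cdot\ln T/T$. Both conditions hold once $T\ge CA\sqrt\kappa\ln\kappa\ln^2T$ and $T\ge(16A\log_2\kappa\cdot\ln T)^3$. Here $\beta_t=\beta\kappa^{-1/T}$ for $t\ge1$, and $\beta_0$ is irrelevant because $v_0=0$.

(iii) Let $\theta_k=2^{-k}c_1/(\sqrt\kappa\ln\kappa)$. For a small absolute $c_1$, every $\theta_k$ with $k\ge0$ satisfies condition 1. Round $k$ resets the buffer and applies Theorem 2 to the previous output, with $\theta_k$ and the shortest decay length.

For $k\ge1$, take $T_1=\lceil C'/\theta_k\rceil$, where $C'$ makes the factor multiplying $\Delta$ at most $1/4$. Such a round has length $\asymp\theta_k^{-1}\ln\kappa$. Let $m$ be the largest index for which rounds $1,\dots,m$ use at most $T/2$ steps. Then $\theta_m\lesssim\ln\kappa/T$. Give all remaining steps to round $0$, which then has $T_1\ge T/4$.

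Since $w_\Lambda=w_*$, the expected gaps $\Delta_k$ after the rounds satisfy

$$\Delta_0\le C\Delta e^{-\theta_0T/64}+C\theta_0s^2\ln^2\kappa,\qquad\Delta_k\le\tfrac14\Delta_{k-1}+C\theta_ks^2\ln^2\kappa .$$

By induction, $\Delta_m\le C\Delta e^{-\theta_0T/64}+2C\theta_ms^2\ln^2\kappa$. ∎

## C Preliminary: A Useful Filter

**Lemma 5.** *For every $\theta\in(0,1/2]$ there are an integer $1\le R\le C\ln(1/\theta)$ and reals $\phi_0,\dots,\phi_R$, with $\phi_{R+1}=0$, such that $\sum_{k=0}^R|\phi_k-\phi_{k+1}|\le\frac12$ and $P(\omega)=1-\sum_{|j|\le R}\phi_{|j|}e^{ij\omega}$ satisfies*

$$0\le P(\omega)\le1,\qquad P(\omega)\le\theta+C|1-e^{i\omega}|^2P(\omega).\tag{C.1}$$

*Proof.* Fix a smooth even $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$ and is supported in $[-3,3]$. Let $\hat\psi(\xi)=\frac1{2\pi}\int\psi(\omega)e^{-i\xi\omega}\,d\omega$. Fix an absolute $\omega_0\in(0,1]$ with $\omega_0(\|\hat\psi'\|_1+\|\hat\psi\|_\infty)\le\frac12$.

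Let $1-P$ be the convolution, on the circle $[-\pi,\pi]$, of $\psi(\omega/\omega_0)$ with the probability density proportional to $\cos^{2R}(\omega/2)$. Then $0\le P\le1$ and

$$\phi_j=\omega_0\,\hat\psi(j\omega_0)\binom{2R}{R+j}\Big/\binom{2R}R .$$

The binomial ratio decreases from $1$ at $j=0$ to $0$ at $j=R+1$. The choice of $\omega_0$ therefore gives the bound on $\sum_k|\phi_k-\phi_{k+1}|$.

For $|\omega|\le\omega_0$, the value $P(\omega)$ is at most the mass of the density outside $[-\omega_0,\omega_0]$. This mass is at most $(2R+1)\cos^{2R}(\omega_0/2)$, which is below $\theta$ for a suitable $R\lesssim\ln(1/\theta)$. For $\omega_0\le|\omega|\le\pi$, the factor $|1-e^{i\omega}|$ is bounded below by an absolute constant. This proves (C.1). ∎
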